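\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{rk}{Remark}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ox}{\underline{\mathbf{x}}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vze}{\boldsymbol{\zeta}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\suc}{succ}
\DeclareMathOperator{\Inf}{Inf}

\title{Sharp Limits of Linear-Programming Biodiversity Optimization\\ for Sparse Communities in Gaussian Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

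\begin{document}
\maketitle

\begin{abstract}
The linear program {\sf MinDivLP} of Foucart and Koslicki reconstructs a microbial community by using short DNA words as constraints and longer words, through a similarity matrix, as weights. Its authors asked whether a better similarity matrix could be learned. We determine the best possible gain for noiseless exact recovery in a Gaussian model of the database, with independent bounded abundances. The dimensions grow proportionally, after which the fraction of organisms present tends to zero. The number of constraints needed by the unweighted method {\sf Quikr} can then be multiplied by the value at zero of the degree-two Christoffel function of the abundance distribution, and by nothing smaller. For uniform abundances, the optimal gain is a factor of nine. The lower bound holds simultaneously for all similarity matrices computable from the long-word data, however they are fitted to the database, and for all orders of diversity in $[0,1]$. It extends to all similarity matrices whose row sums grow faster than the logarithm of the database size. An explicit matrix attains it when the number of long words is a fixed fraction of the database size.
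\end{abstract}

\section{Introduction}

Taxonomic profiling asks which organisms of a reference database occur in a sequenced sample, and in what proportions. Compressive-sensing methods such as {\sf Quikr} \cite{Quikr} look for a nonnegative combination of reference genomes that reproduces the observed frequencies of DNA words of length $k$. The number of constraints grows like $4^k$, so $k$ has to stay small, and this limits the number of organisms that can be recovered. Foucart and Koslicki \cite{FK} proposed to select, among the feasible communities, one of smallest Leinster--Cobbold diversity \cite{LC}. Their most successful method, {\sf MinDivLP}, is a single linear program. It keeps the small system of $k$-mer constraints and lets longer words enter the objective through a matrix of similarities between organisms. They observed clear empirical gains and closed by asking whether an optimal similarity matrix could be learned.

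This article determines how much such learning can achieve on a Gaussian database. For sparse communities with uniformly distributed abundances, the best similarity matrix asymptotically divides the required number of constraints by nine. The reason is that, up to changes which leave the minimizers intact, the diversity weights are essentially quadratic polynomials in the abundances. Quadratic weights can exploit an abundance distribution only to an extent measured by its Christoffel function.

The threshold without weights is due to Donoho and Tanner \cite{DT}, see also \cite{ALMT}. Optimal weights have been studied when they come from prior information and are independent of the matrix \cite{KXAH,Flinth,DJRV}. Particular data-dependent weights were proposed in \cite{CWB} and shown to improve the threshold for certain signals in \cite{KXAH2}. The lower bounds of \cite{KKMR} apply to a whole family of convex programs, but they concern ill-conditioned designs and penalties that do not depend on the signal. Here the weights depend on the signal through up to $N^2$ parameters, chosen with full knowledge of the $N$ genomes. To our knowledge, no threshold was known for such a family.

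The setting is idealized. Sequencing is exact, the database is complete, and its word frequencies are modeled by Gaussian vectors. This model is the limit of long independent random genomes, and the main theorem transfers to such genomes if their length grows fast enough.

\section{The Problem of Learning a Similarity Matrix}

A similarity matrix is a matrix $\bb Z\in[0,1]^{N\times N}$ with unit diagonal. Let $\bb A^{(k)}$ and $\bb A^{(h)}$, $h\ge k$, be the matrices whose columns list the $k$-mer and $h$-mer frequencies of the $N$ genomes. Given a concentration vector $\ox$ and an order $q\in[0,1]$, the program of \cite{FK} is
\begin{equation}\label{LP}\tag{MinDivLP}
\underset{\bb x\in\R^N}{\rm minimize}\ \sum_{j=1}^N\frac{x_j}{(\bb Z\ox)_j^{1-q}}
\qquad\text{subject to}\quad \bb A^{(k)}\bb x=\bb A^{(k)}\ox\ \text{ and }\ \bb x\ge0 .
\end{equation}
An infinite weight imposes $x_j=0$. We call $\bb Z$ \emph{admissible} if $\bb Z=\bb B^\top\bb A^{(h)}$ for some real matrix $\bb B$, so that the weights can be computed from the observed vector $\bb A^{(h)}\ox$. The case $q=1$ is the noiseless form of {\sf Quikr}.

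Only the row spaces of $\bb A^{(k)}$ and $\bb A^{(h)}$ matter. Let $\bb H\in\R^{r\times N}$ have independent standard normal entries, and let $\bb G$, with columns $\bb g_1,\dots,\bb g_N$, consist of its first $m$ rows. In the \emph{Gaussian model}, the row space of $\bb A^{(h)}$ is spanned by $\bb 1$ and the rows of $\bb H$, and that of $\bb A^{(k)}$ by $\bb 1$ and the rows of $\bb G$. We let
\[
N\to\infty,\qquad m/N\to\delta,\qquad r/N\to\gamma,\qquad 0<\delta\le\gamma<1 .
\]
Note that adding $\ell(\bb g_j)$ to the $j$th weight, for an affine function $\ell$, does not change the minimizers.

The community is $\ox=\vxi/\sum_j\xi_j$, where the $\xi_j$ are independent of each other and of $\bb H$. Each $\xi_j$ is zero with probability $1-\rho$, and is otherwise drawn from a distribution $\nu$ on $(0,1]$. Throughout, $\rho\in(0,1)$ and $\nu$ do not depend on $N$, and $\nu$ is not concentrated on one or two points. For a given database, $\suc(\bb Z,q)$ denotes the probability over $\vxi$ that $\ox$ is the unique minimizer of \eqref{LP}.

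The degree-two Christoffel function of $\nu$ at zero is
\[
\la:=\min\Big\{\int P^2\,d\nu:\ \deg P\le2,\ P(0)=1\Big\}>0 .
\]
The minimizer $P_*(t)=1-\beta t+\alpha t^2$ satisfies
\begin{equation}\label{orth}
\int tP_*\,d\nu=\int t^2P_*\,d\nu=0,\qquad \int P_*\,d\nu=\int P_*^2\,d\nu=\la .
\end{equation}
The first two identities force two sign changes in $(0,1)$, so $\alpha,\beta>0$. For the uniform distribution, $P_*(t)=1-4t+\frac{10}3t^2$ and $\la=1/9$. The next result should be compared with the threshold of {\sf Quikr}, which is $\delta\sim2\rho\ln(1/\rho)$ as $\rho\to0$ \cite{DT,ALMT}.

\begin{thm}\label{main}
Fix $\nu$ and $\eps,\gamma_0\in(0,1)$. There is $\rho_0>0$ such that the following holds in the Gaussian model whenever $\rho<\rho_0$ and $\gamma\in[\gamma_0,1)$.
\begin{enumerate}
\item[(i)] If $\delta\le(1-\eps)\,2\la\rho\ln(1/\rho)$, then the supremum of $\suc(\bb Z,q)$ over all admissible $\bb Z$ and all $q\in[0,1]$ tends to zero in probability.
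\item[(ii)] If $\delta\ge(1+\eps)\,2\la\rho\ln(1/\rho)$, then for each $q\in[0,1)$ there is an explicit admissible $\bb Z$ for which $\suc(\bb Z,q)$ tends to one in probability.
\end{enumerate}
\end{thm}

\begin{proof}
Part (ii) is Theorem~\ref{upper} below. For (i), with $g$ standard normal, set
\begin{equation}\label{Psi}
\Psi(\rho):=\min_{\tau\ge0}\big[\rho(1+\la\tau^2)+(1-\rho)\E(g-\tau)_+^2\big].
\end{equation}
If $\tau^2\ge(2-\eps)\ln(1/\rho)$, the first term exceeds $\delta$. Otherwise, $\E(g-\tau)_+^2\ge\PP(g\ge\tau+1)\ge\rho^{1-\eps/2+o(1)}$ as $\rho\to0$, and the second term exceeds $\delta$. Hence $\delta<\Psi(\rho)$ for small $\rho$. With probability tending to one, all admissible matrices have row sums at least $c\sqrt N$, see the appendix. Theorem~\ref{lower} below then applies.
\end{proof}

\begin{rk}
Theorem~\ref{main} also holds for the actual frequency matrices of independent uniformly random circular genomes, with $m=3\cdot4^{k-1}$ and $r=3\cdot4^{h-1}$, provided their length grows sufficiently fast with $N$. This is justified in the appendix, without an estimate on the length.
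\end{rk}

\section{Diversity Weights as Quadratic Polynomials}

When $(\bb Z\vxi)_j$ is concentrated around its mean, one can expand the weights in a Taylor series. This alone proves nothing, because the leading terms may be affine in $\bb g_j$, in which case the remainder decides the outcome. We show that the terms of orders zero, one, and two cannot all be canceled in this way.

Let $\av$ denote the average over $j$ in a finite index set $I$. For $\eta\in(0,1)$, call the family $(\bb g_j)_{j\in I}$ \emph{$\eta$-Gaussian} if, for all $\|\bb u\|_2\le1/\eta$,
\begin{equation}\label{etaG}
\av\ip{\bb u,\bb g_j}^2\le(1+\eta)\|\bb u\|_2^2
\qquad\text{and}\qquad
\big|\av e^{{\rm i}\ip{\bb u,\bb g_j}}-e^{-\|\bb u\|_2^2/2}\big|\le\eta .
\end{equation}
The columns of $\bb G$ are $\eta$-Gaussian with probability tending to one if $\delta$ is small in terms of $\eta$, see the appendix. Now regard $j$ as uniform on $I$, and consider a sequence of such families with $\eta\to0$. By L\'evy's continuity theorem, any fixed number of projections $\ip{\bb u_i,\bb g_j}$ whose Gram matrix $(\ip{\bb u_i,\bb u_l})$ converges have a centered Gaussian limit in law, with the limiting Gram matrix as covariance.

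For an affine map $\ell(\bb g)=\bb a+\bb T\bb g$ into a Euclidean space with norm $|\cdot|$, put $[\ell]^2:=|\bb a|^2+\|\bb T\|_F^2$. Matrix-valued maps are measured in the Frobenius norm. We first record an inequality of Kashin type.

\begin{lem}\label{kashin}
If $\eta$ is below an absolute constant, every $\eta$-Gaussian family satisfies
\[
[\ell]/10\le\av|\ell(\bb g_j)|\le\big(\av|\ell(\bb g_j)|^2\big)^{1/2}\le2[\ell].
\]
\end{lem}

\begin{proof}
The upper bound follows from the first part of \eqref{etaG}. For small $\eta$ and any unit vector $\bb u$, at least a tenth of the indices satisfy $\ip{\bb u,\bb g_j}\ge1$, because $\PP(g\ge1)>0.15$. This gives the lower bound for scalar $\ell$. In general, apply it to $\ip{\vze,\ell}$ and average over a standard Gaussian $\vze$, using $\E|\ip{\vze,\bb x}|=\sqrt{2/\pi}\,|\bb x|$ and Jensen's inequality $\E\|\bb M\vze\|_2\ge\sqrt{2/\pi}\,\|\bb M\|_F$.
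\end{proof}

The distance of a Euclidean-valued family $(\bb x_j)$ from the affine families is the seminorm
\[
d(\bb x):=\min_\ell\av|\bb x_j-\ell(\bb g_j)| .
\]
Applying one linear map to all $\bb x_j$ multiplies $d$ by at most its operator norm.

\begin{lem}\label{rigid}
There is an absolute constant $\eta_0>0$, small enough for Lemma~\ref{kashin}, with the following property. If the family is $\eta_0$-Gaussian, and if $c_j>0$ and $\bb b_j\in\R^n$ satisfy $\sum_jc_j\bb b_j=0$, then at least one of these inequalities holds:
\[
d(c)\ge\eta_0\av c_j,\qquad d(c\bb b)\ge\eta_0\av c_j\|\bb b_j\|_2,\qquad d(c\bb b\bb b^\top)\ge\eta_0\av c_j\|\bb b_j\|_2^2 .
\]
\end{lem}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\eta_0\to0$. Rescale them so that $\av c_j=\av c_j\|\bb b_j\|_2=1$. We treat $j$ as random and pass to subsequences freely.

First, $c_j=a+\ip{\bb u,\bb g_j}+o(1)$ in mean, with $a$ and $\bb u$ bounded by Lemma~\ref{kashin}. The limit in law is Gaussian and nonnegative, so $\|\bb u\|_2\to0$. Thus $c_j\to1$ in mean.

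Second, $c_j\bb b_j=\bb a+\bb T\bb g_j+o(1)$ in mean, with $\|\bb a\|_2^2+\|\bb T\|_F^2$ bounded above and away from zero. We have $\|\av\bb g_j\|_2\to0$, since all unit projections converge to $g$ in law with bounded second moments. Therefore $\av c_j\bb b_j=0$ gives $\|\bb a\|_2\to0$.

Third, let $\Sigma=\av c_j\|\bb b_j\|_2^2$. Then $c_j\bb b_j\bb b_j^\top=\ell(\bb g_j)+o(\Sigma)$ in mean for some affine $\ell$. By Lemma~\ref{kashin} and the Paley--Zygmund inequality, $c_j\|\bb b_j\|_2^2\ge\Sigma/4$ with probability bounded away from zero. But $c_j\|\bb b_j\|_2^2=\|c_j\bb b_j\|_2^2/c_j$ is bounded in probability. Hence $\Sigma$ and $[\ell]$ are bounded, and
\[
\|(\bb T\bb g_j)(\bb T\bb g_j)^\top-\ell(\bb g_j)\|_F\to0\quad\text{in probability}.
\]
Multiply this matrix on the two sides by independent standard Gaussian vectors $\vze,\vze'$, recalling that $\E(\vze^\top\bb M\vze')^2=\|\bb M\|_F^2$. With probability bounded away from zero, the vectors $\bb u=\bb T^\top\vze$ and $\bb u'=\bb T^\top\vze'$ have norms between two positive constants and $[\vze^\top\ell\vze']$ is bounded. We can thus fix $\vze,\vze'$ with these properties so that
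\[
\ip{\bb u,\bb g_j}\ip{\bb u',\bb g_j}-a'-\ip{\bb u'',\bb g_j}\to0\quad\text{in probability},
\]
where $a'$ and $\bb u''$ are bounded. In the limit, a product of two nonzero linear forms of a standard Gaussian vector is almost surely equal to an affine form, which is absurd.
\end{proof}

Let $\cP$ be the space of polynomials of total degree at most two in $\vxi$. It is Euclidean for the norm $\|F\|:=(\E F(\vxi)^2)^{1/2}$. Until the end of Section~\ref{SecLower}, constants $C$ may depend on $\rho,\nu,\delta$ only. Let $1,\phi_1,\phi_2$ be the first orthonormal polynomials of $\xi_1$, and put $\bar\xi_i=\phi_1(\xi_i)$. Then $\phi_1^2=1+s_1\phi_1+s_2\phi_2$ with $s_2\ne0$. For $P=a+\ip{\bb b,\bar\vxi}+\bar\vxi^\top\bb M\bar\vxi$ with $\bb M$ symmetric, we get
\[
\|P\|^2=(\E P)^2+\sum_i(b_i+s_1M_{ii})^2+s_2^2\sum_iM_{ii}^2+2\sum_{i\ne l}M_{il}^2,
\]
and consequently
\begin{equation}\label{coef}
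|\E P|+\|\bb b\|_2+\|\bb M\|_F\le C\|P\| .
\end{equation}
In the next statement, the error is small relative to $d(Q)$, which measures the part of the weights that the linear program can see.

\begin{prop}\label{quad}
Let the family be $\eta_0$-Gaussian, let $p\in[0,1]$ and $c_j>0$, and let $X_j$ be centered affine functions of $\vxi$ with $\|X_j\|\le\eps$. Here $\eps$ is sufficiently small in terms of $\rho$ and $\nu$. Put $X_0=\av(c_jX_j)/\av c_j$. On the event $\Omega=\{\max_j|X_j|\le\eps\}$, define
\[
w_j:=(1+X_0)^{2+p}\,c_j(1+X_j)^{-p}.
\]
Then there are $Q_j\in\cP$ such that $\av\|1_\Omega(w_j-Q_j)\|\le C\eps\,d(Q)$.
\end{prop}

\begin{proof}
Write $X_0=\ip{\bb b_0,\bar\vxi}$ and $Y_j:=X_j-X_0=\ip{\bb b_j,\bar\vxi}$. Then $\|\bb b_0\|_2\le\eps$, $\|\bb b_j\|_2\le2\eps$, and $\sum_jc_j\bb b_j=0$. Since $w_j=c_j(1+X_0)^2(1+Y_j/(1+X_0))^{-p}$, we take
\[
Q_j:=c_j\Big[(1+X_0)^2-p(1+X_0)Y_j+\frac{p(p+1)}2Y_j^2\Big].
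\]
On $\Omega$, Taylor's formula gives $|w_j-Q_j|\le C\eps p\,c_jY_j^2$, and $\|Y_j^2\|\le C\|\bb b_j\|_2^2$. It remains to show that $p\Sigma\le C\Delta$, where $\Sigma=\av c_j\|\bb b_j\|_2^2$ and $\Delta=d(Q)$.

Let $d_0,d_1,d_2$ be the three distances of Lemma~\ref{rigid}. Applying \eqref{coef} to the means, the linear coefficients, and the quadratic coefficients of the $Q_j$, we obtain
\[
d_0\le C\Delta+\eps pd_1+p\Sigma,\qquad pd_1\le C\Delta+2\eps d_0,\qquad \tfrac12pd_2\le C\Delta+\eps^2d_0+\eps pd_1 .
\]
Hence $d_0\le C(\Delta+p\Sigma)$ and $pd_1+pd_2\le C(\Delta+\eps p\Sigma)$. Lemma~\ref{rigid} now yields
\[
\eta_0\,p\Sigma\le p\max\{4\eps^2d_0,\ 2\eps d_1,\ d_2\}\le C(\Delta+\eps p\Sigma),
\]
and the last term is absorbed when $\eps$ is small.
\end{proof}

\section{A Feasible Direction Uncorrelated with Quadratic Weights}

To treat all similarity matrices at once, we construct one nearly feasible direction $\bb v(\vxi)$ that is nearly uncorrelated with every quadratic weight vector, on every event. Let $\Pi$ be the orthogonal projection onto $\cP$.

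\begin{prop}\label{probe}
If $\delta<\Psi(\rho)$, there is a sequence $\eps_N\to0$ such that, with probability tending to one, the matrix $\bb G$ admits a measurable map $\bb v:[0,1]^N\to[-C,C]^N$ satisfying
\begin{enumerate}
\item[(a)] $v_j(\vxi)\ge1$ whenever $\xi_j=0$;
\item[(b)] $\E_{\vxi}\big\|\frac1N\sum_jv_j(\vxi)(1,\bb g_j)\big\|_2^2\le\eps_N$;
\item[(c)] $\frac1N\sum_j\|\Pi(1_Ev_j)\|^2\le\eps_N$ for every Borel set $E\subseteq[0,1]^N$.
\end{enumerate}
\end{prop}

The construction uses approximate message passing \cite{DMM}, with a convergence argument in the manner of \cite{Bolt}. We need the following case of the state evolution theorem \cite{BM}. See \cite{JM,BMN,GB} for the versions with matrix-valued iterates, joint laws at several times, and deterministic correction coefficients.

Let $\bb M\in\R^{n\times N}$ have independent $\mathcal N(0,1/n)$ entries, with $n/N\to\delta'>0$. Independently, let $(\xi_j,\xi_j')$ be i.i.d.\ pairs with equal marginals, and let $\bb u^0,\bb u'^0$ be independent standard Gaussian vectors. Let $f(u,\xi)$ be a bounded Lipschitz function of $(u,\xi,1_{\xi>0})$, applied entrywise. Starting from $\bb e^{-1}=0$, iterate
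\begin{equation}\label{amp}
\bb v^t=f(\bb u^t,\vxi),\qquad \bb e^t=\bb M\bb v^t+b_t\bb e^{t-1},\qquad \bb u^{t+1}=\bb v^t-\bb M^\top\bb e^t,
\end{equation}
and do likewise with primes, using the same $\bb M$. Define a centered Gaussian process $(U_t,U_t')$, independent of $(\xi_1,\xi_1')$, as follows. The variables $U_0,U_0'$ are standard and independent of each other and of the rest. With $V_t=f(U_t,\xi_1)$ and $V_t'=f(U_t',\xi_1')$, the covariance of $(U_{t+1},U'_{t+1})_{t\ge0}$ is $1/\delta'$ times the matrix of second moments of $(V_t,V_t')_{t\ge0}$. If $b_t=\E\,\partial_uf(U_t,\xi_1)/\delta'$, then for fixed $t,l$, in probability,
\begin{equation}\label{se}
\tfrac1N\ip{\bb 1,\bb v^t}\to\E V_t,\qquad \tfrac1N\ip{\bb v^t,\bb v'^t}\to\E V_tV_t',\qquad \tfrac1n\ip{\bb e^t,\bb e^l}\to\E U_{t+1}U_{l+1}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{probe}]
We begin by choosing $f$. With $[u]_R$ denoting the truncation of $u$ to $[-R,R]$, set
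\[
f(u,0)=c+[(u-\tau)_+]_R,\qquad f(u,\xi)=[u]_R-aP_*(\xi)\quad\text{for }\xi>0,
\]
where $a$ is defined by $\rho\la a=(1-\rho)\E f(g,0)$. Below, $f$ is evaluated at $(g,\xi_1)$ with $g$ independent of $\xi_1$. By \eqref{orth},
\begin{equation}\label{forth}
\E f=\E\,\phi_1(\xi_1)f=\E\,\phi_2(\xi_1)f=0 .
\end{equation}
Suppose for a moment that $c=0$ and $R=\infty$. The identity $\E(g-\tau)_+^2=\PP(g>\tau)-\tau\E(g-\tau)_+$ gives
\[
\E\,\partial_uf=\rho+(1-\rho)\PP(g>\tau),\qquad \E f^2=\E\,\partial_uf+\rho\la a(a-\tau).
\]
At the minimizer $\tau_*>0$ of \eqref{Psi}, stationarity reads $a=\tau_*$, and the same identity gives $\E\,\partial_uf=\Psi(\rho)$. Since $a$ decreases with $\tau$, a slightly larger $\tau$ yields $\E\,\partial_uf>\max\{\delta,\E f^2\}$. This persists for a large finite $R$. Increasing $c$ leaves $\partial_uf\in\{0,1\}$ unchanged and sends $\E f^2$ to infinity. So some $c>0$ achieves
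\begin{equation}\label{fixed}
\E f^2=\E\,\partial_uf=\E(\partial_uf)^2=:\delta'>\delta .
\end{equation}

Realize $\bb G/\sqrt n$ as the first $m$ rows of $\bb M$, with $n=\lfloor\delta'N\rfloor$. Give $(\xi_j,\xi_j')$ the density
\begin{equation}\label{coupling}
1+\varsigma\big[\phi_1(\xi)\phi_1(\xi')+\phi_2(\xi)\phi_2(\xi')\big]
\end{equation}
with respect to two independent copies of $\xi_1$, where $\varsigma\in(0,1)$ is small enough to make it nonnegative. By \eqref{fixed} and induction, all $U_t,U_t'$ are standard and $b_t=1$. If $U_t$ and $U_t'$ are independent, then \eqref{forth} and \eqref{coupling} give $\E V_tV_t'=0$, so $U_{t+1}$ and $U_{t+1}'$ are independent too. Hence $\E V_t=\E V_tV_t'=0$ for all $t$.

Next, $\chi_t:=\E U_tU_{t+1}$ satisfies $\chi_0=0$ and $\chi_{t+1}=\sum_{l\ge0}a_l\chi_t^l$, where the $a_l\ge0$ come from the Hermite expansion of $f$ in $u$. By \eqref{fixed}, $\sum_la_l=\sum_lla_l=1$. Also $a_0>0$, since $f(\cdot,0)\ge c$. Jensen's inequality gives $\sum_la_l\chi^l>\chi$ on $[0,1)$, so $\chi_t\to1$. Since $\bb M\bb v^t=\bb e^t-\bb e^{t-1}$, \eqref{se} gives $\|\bb M\bb v^t\|_2^2/n\to2(1-\chi_t)$ for $t\ge1$.

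These limits also hold in mean, because $f$ is bounded and $\|\bb M\|_{2\to2}$ has bounded moments. Let $t=t_N\to\infty$ slowly, and let $\bb v(\vxi)$ be the average of $\bb v^t/c$ over $\bb u^0$. Property (a) is clear. By Jensen's and Markov's inequalities, with probability tending to one over $\bb M$, both (b) and
\begin{equation}\label{overlap}
\E_{\vxi,\vxi'}|\ip{\bb v(\vxi),\bb v(\vxi')}|\le\varsigma^2\eps_NN
\end{equation}
hold for some $\eps_N\to0$.

Finally, we use the standard link between noise correlation and low degrees, as in \cite{BKS}. Expanding the product of the densities \eqref{coupling} gives, for bounded $F$,
\[
\E F(\vxi)F(\vxi')=\sum_{\bb l\in\{0,1,2\}^N}\varsigma^{\#\{i:\,l_i\ne0\}}\Big(\E F(\vxi)\prod_i\phi_{l_i}(\xi_i)\Big)^2\ge\varsigma^2\|\Pi F\|^2,
\]
where $\phi_0=1$. Taking $F=1_Ev_j$, summing over $j$, and using \eqref{overlap} proves (c).
\end{proof}

\section{Lower Bound for Arbitrary Similarities with Large Row Sums}\label{SecLower}

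One difficulty remains: a polynomial may be much smaller on the success event than it is overall. We remove it by fixing a few abundances, adapting the regularization by restrictions of \cite{DSTW}.

Let $\Inf_i(P)=\|P-\E_{\xi_i}P\|^2$, so that $\sum_i\Inf_i(P)\le2\|P\|^2$ on $\cP$. Elements of $\cP$ are multilinear of degree at most two in the bounded orthonormal ensembles $\{1,\phi_1(\xi_i),\phi_2(\xi_i)\}$. We use two known facts about them. The first is hypercontractivity, $\E P^8\le C\|P\|^8$ \cite[Section~3.2]{MOO}. The second combines the invariance principle \cite[Theorem~3.19]{MOO} with the Carbery--Wright inequality \cite{CW}. For each $\kappa>0$, there is $\tau>0$, independent of $N$, such that every nonzero $P\in\cP$ satisfies
\begin{equation}\label{anti}
\max_i\Inf_i(P)\le\tau\|P\|^2\quad\Longrightarrow\quad\PP(|P|\le\tau\|P\|)\le\kappa/4 .
\end{equation}

\begin{lem}\label{pin}
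For each $\kappa>0$, there are $L,c_1>0$, independent of $N$, with the following property. If $\PP(\vxi\in E_0)\ge\kappa$, then there are a set $J$ of at most $L$ indices and a vector $\bb a\in[0,1]^J$ such that $E=\{\vxi:(\bb a,\vxi_{J^c})\in E_0\}$ satisfies
\begin{equation}\label{norming}
\E[1_EP^2]\ge c_1\|P\|^2\qquad\text{for all }P\in\cP .
\end{equation}
\end{lem}

\begin{proof}
Suppose that $\PP(E)\ge\kappa$ and that some $P$ with $\|P\|=1$ violates \eqref{norming}. For $\sigma>0$, let $J'$ consist of the at most $2/\sigma$ indices with $\Inf_i(P)>\sigma$. Let $P'$ be the random polynomial obtained by fixing $\vxi_{J'}$. By Jensen's inequality and hypercontractivity,
\[
\E\|P'\|^2=1,\qquad\E\|P'\|^4\le C,\qquad\E\max_i\Inf_i(P')^2\le C\sum_{i\notin J'}\Inf_i(P)^2\le2C\sigma .
\]
Choose $\sigma$ small in terms of $\tau$. By the Paley--Zygmund and Markov inequalities, the event $D$ on which $\|P'\|^2\ge1/2$ and $\max_i\Inf_i(P')\le\tau/2$ has probability at least some $c_0=c_0(\rho,\nu)>0$. With $c_1:=\kappa c_0\tau^2/16$, \eqref{anti} gives
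\[
\PP(E\cap D)\le\frac\kappa4\PP(D)+\frac4{\tau^2}\E[1_EP^2]\le\frac\kappa2\PP(D).
\]
Hence $\PP(E\mid D^c)\ge\PP(E)+\kappa c_0/2$, and some value of $\vxi_{J'}$ raises the probability of $E$ by at least $\kappa c_0/2$. Starting from $E_0$, we can fix such values at most $2/(\kappa c_0)$ times before \eqref{norming} holds.
\end{proof}

The lower bound needs neither admissibility nor any assumption on the long words.

\begin{thm}\label{lower}
There is an absolute constant $\delta_*>0$ with the following property. In the Gaussian model for $\bb A^{(k)}$, let $\delta<\min\{\delta_*,\Psi(\rho)\}$ and $\omega_N/\ln N\to\infty$. Then the supremum of $\suc(\bb Z,q)$, over all $q\in[0,1]$ and all similarity matrices with row sums at least $\omega_N$, tends to zero in probability.
\end{thm}

\begin{proof}
Choose $\delta_*$ so that the columns of $\bb G$ are $(\eta_0/4)$-Gaussian with probability tending to one. It suffices to rule out a deterministic sequence $(\bb G,\bb Z,q)$ in which the columns are $(\eta_0/2)$-Gaussian, a map $\bb v$ as in Proposition~\ref{probe} exists, and $\suc(\bb Z,q)\ge2\kappa>0$.

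We first reduce to polynomial weights. By Chernoff's inequality and the assumption on row sums, $(\bb Z\vxi)_j/\E(\bb Z\vxi)_j=1+o(1)$ uniformly in $j$, with probability tending to one. Let $E_0$ be the event that this holds, that at least $(1-\rho)N/2$ abundances vanish, and that recovery succeeds. Lemma~\ref{pin} provides $J$, $\bb a$, and $E$. Note that $\PP(E)\ge c_1$. Write
\[
(\bb Z(\bb a,\vxi_{J^c}))_j=n_j(1+X_j),
\]
where $n_j$ is the mean of the left-hand side. Then $\|X_j\|^2\le1/n_j$ and $|n_j-\E(\bb Z\vxi)_j|\le L$. Thus $\max_j\|X_j\|=o(1)$, and $\max_j|X_j|=o(1)$ uniformly on $E$. From now on, averages run over
\[
I:=\{j\notin J:\ \|\Pi(1_Ev_j)\|^2\le\sqrt{\eps_N}\}.
\]
By (c), only $o(N)$ indices are lost. So $(\bb g_j)_{j\in I}$ is $\eta_0$-Gaussian. By (b), the boundedness of $\bb v$, and $\|\bb G\|_{2\to2}\le\sqrt{2N}$, we also have
\begin{equation}\label{near}
\E\|\av v_j(1,\bb g_j)\|_2^2=o(1).
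\end{equation}

Apply Proposition~\ref{quad} with $p=1-q$ and $c_j=n_j^{-p}$. On $E$, the $w_j$ are a common positive multiple of the weights of \eqref{LP} for the abundances $(\bb a,\vxi_{J^c})$. Let the affine map $\ell_*:\R^m\to\cP$ attain $\Delta:=d(Q)$. Put $P_j=Q_j-\ell_*(\bb g_j)$ and $\tilde w_j=w_j-\ell_*(\bb g_j)$. Then
\begin{equation}\label{resid}
\av\|P_j\|=\Delta,\qquad\av\|1_E(\tilde w_j-P_j)\|\le o(1)\Delta .
\end{equation}

We now express successful recovery as an inequality. Fix $\vxi\in E$. Every solvable linear program has a strictly complementary pair of primal and dual solutions \cite{GT}, and here the primal solution is unique. Therefore
\[
\tilde w_j=z_j+\ell(\bb g_j),\qquad j\in I,
\]
where $\ell$ is scalar and affine, $z_j=0$ if $\xi_j>0$, and $z_j>0$ if $\xi_j=0$. In particular, $\av z_j>0$. Let $\bb t\in\R^I$ satisfy $t_j\ge1$ whenever $\xi_j=0$, and put $\theta=10\|\av t_j(1,\bb g_j)\|_2$. Lemma~\ref{kashin} gives
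\[
|\av t_j\ell(\bb g_j)|\le\theta\av|\ell(\bb g_j)|\le\theta\av z_j+\theta\av|\tilde w_j| .
\]
Since $\av t_jz_j\ge\av z_j$, we conclude that
\begin{equation}\label{key}
\av t_j\tilde w_j>-\theta\av|\tilde w_j|\qquad\text{whenever }\theta<1 .
\end{equation}
If $\Delta=0$, then all $\tilde w_j$ vanish almost surely on $E$. Taking $t_j=v_j$ contradicts \eqref{key}, by \eqref{near} and $\PP(E)\ge c_1$. So $\Delta>0$ for large $N$.

It remains to choose a direction of descent. The optimality condition for $\ell_*$ provides $F_j\in\cP$ with
\[
\|F_j\|\le1,\qquad F_j=P_j/\|P_j\|\ \text{ if }P_j\ne0,\qquad\av F_j\,(1,\bb g_j)=0 .
\]
Fix $R\ge1$. Hypercontractivity gives $\|F_j-[F_j]_R\|\le CR^{-3}$. Take
\[
t_j:=(R+1)v_j-[F_j]_R ,
\]
so that $|t_j|\le CR$, and $t_j\ge1$ when $\xi_j=0$. The upper bound of Lemma~\ref{kashin} implies $\|\av y_j(1,\bb g_j)\|_2\le2(\av y_j^2)^{1/2}$ for all $\bb y\in\R^I$. Applying this to $y_j=F_j-[F_j]_R$ and using \eqref{near}, we get $\|\theta\|\le CR^{-3}+o(1)$.

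Everywhere on $E$ we have $\av t_j\tilde w_j\ge-CR\,\theta\av|\tilde w_j|$. This follows from \eqref{key} if $\theta<1$, and from $|t_j|\le CR$ otherwise. The Cauchy--Schwarz inequality and \eqref{resid} then give
\[
\E[1_E\av t_j\tilde w_j]\ge-(CR^{-2}+o(1))\Delta .
\]
On the other hand, $|\E[1_Ev_jP_j]|\le\eps_N^{1/4}\|P_j\|$ by the definition of $I$, and $\E\big[1_E[F_j]_RP_j\big]\ge(c_1-CR^{-3})\|P_j\|$ by \eqref{norming}. With \eqref{resid}, this yields
\[
\E[1_E\av t_j\tilde w_j]\le-(c_1-CR^{-3}-o(1))\Delta .
\]
The last two displays are incompatible for a large fixed $R$.
\end{proof}

\begin{rk}
The theorem covers all similarity matrices with entries bounded below by a positive constant. Some condition on the rows is needed. For $\bb Z=\bb I$ and $q<1$, the weights reveal the support, and recovery succeeds as soon as $\delta>\rho$. This corresponds to the situation, pointed out in \cite{FK}, where the long words are entire genomes.
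\end{rk}

\section{An Asymptotically Optimal Similarity Matrix}

To match the lower bound, the weights should be equivalent to approximately $P_*(\xi_j)$. We use a Gram matrix of the short words, whose first-order contribution is affine in $\bb g_j$ and so has no effect. Its second-order contribution supplies the quadratic term of $P_*$. A small multiple of a Gram matrix of the long words supplies the linear term.

The diagonals must be exactly equal to one. This is an easy instance of ellipsoid fitting \cite{SPW}, which we handle by perturbing the identity, in the spirit of \cite{KD}.

\begin{lem}\label{gram}
Let $\bb G\in\R^{m\times N}$ be standard Gaussian, with $m/N\to\delta>0$. With probability tending to one, there is a positive semidefinite $\bb W$ with unit diagonal, with rows and columns in the row space of $\bb G$, and with $\|\bb W-\bb G^\top\bb G/m\|_{2\to2}\le N^{-1/3}$.
\end{lem}

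\begin{proof}
Let $\bb G_1,\bb G_2$ be disjoint blocks of $n=\lfloor m/2\rfloor$ rows. Put $\bb C=\bb G^\top\bb G/m$ and $\bb C_i=\bb G_i^\top\bb G_i/n$. With probability tending to one, these matrices have bounded operator norms and differ entrywise from $\bb I$ by $O(\sqrt{\ln N/N})$. Let $\Gamma$ be the entrywise product of $\bb C_1$ and $\bb C_2$, and let $\Gamma_0$ be its off-diagonal part.

By independence, each term of $\E\,{\rm tr}\,\Gamma_0^4$ is the square of the expected product of four off-diagonal entries of $\bb C_1$ along a cycle. This expectation is $n^{-3}$ for four distinct indices, and $O(n^{-2})$ for the $O(N^3)$ other cycles. So $\E\,{\rm tr}\,\Gamma_0^4=O(1/N)$, and $\|\Gamma-\bb I\|_{2\to2}\to0$ in probability.

Solve $(\Gamma\vth)_j=1-C_{jj}$ for all $j$. Then $\|\vth\|_2=O(\sqrt{\ln N})$. The rows of $\Gamma_0$ have Euclidean norm $O(\ln N/\sqrt N)$, so the same equations give $\|\vth\|_\infty=O((\ln N)^{3/2}/\sqrt N)$. With $\bb D={\rm diag}(\vth)$, set
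\[
\bb W:=\bb C+\tfrac12(\bb C_1\bb D\bb C_2+\bb C_2\bb D\bb C_1).
\]
Its diagonal entries are $C_{jj}+(\Gamma\vth)_j=1$. It has the form $\bb G^\top(\bb I+\bb K)\bb G/m$, with $\bb K$ symmetric and $\|\bb K\|_{2\to2}=O(\|\vth\|_\infty)$, which gives the other claims.
\end{proof}

Let $\bb W$ and $\bb W'$ be obtained in this way from $\bb G$ and $\bb H$. With $\bar\sigma=\rho N\int t\,d\nu$, define
\begin{equation}\label{Z}
\bb Z:=\frac{\bb 1\bb 1^\top+\bb W+\vartheta\bb W'}{2+\vartheta},\qquad\vartheta:=\frac{(2-q)\beta}{2\alpha\bar\sigma}.
\end{equation}
With probability tending to one, this is an admissible positive semidefinite similarity matrix, with off-diagonal entries $1/2+o(1)$.

We shall use Gordon's theorem \cite{Gordon}. For a closed subset $K$ of the unit sphere, let $w(K)=\E\sup_{\bb v\in K}\ip{\vze,\bb v}$ with $\vze$ standard Gaussian. The kernel of a standard Gaussian matrix with $m$ rows meets $K$ with probability at most $\exp(-(\sqrt{m-1}-w(K))_+^2/2)$. The width is estimated by duality, as in \cite{Stojnic}.

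\begin{thm}\label{upper}
Fix $\nu$ and $\eps,\gamma_0\in(0,1)$. In the Gaussian model, let $\rho$ be sufficiently small in terms of these, let $\gamma\ge\gamma_0$, and let $\delta\ge(1+\eps)2\la\rho\ln(1/\rho)$. Then, for each $q\in[0,1)$, the matrix \eqref{Z} satisfies $\suc(\bb Z,q)\to1$ in probability.
\end{thm}

\begin{proof}
All estimates hold with probability tending to one over $(\bb H,\vxi)$, and $C$ now depends on $\nu$ only. Put $p=1-q$, $\sigma=\sum_j\xi_j$, and
\[
\bb y=\bb W\vxi+\vartheta\bb W'\vxi,\qquad\bb y'=(\sigma/\bar\sigma)\bb W'\vxi .
\]
Since $\|\bb y\|_2/\sigma\to0$, the weights are proportional to
\[
(1+y_j/\sigma)^{-p}=1-\frac p\sigma y_j+\frac{p(p+1)}{2\sigma^2}(1+o(1))y_j^2,
\]
uniformly in $j$. Subtract $1-p(\bb W\vxi)_j/\sigma$, which is affine in $\bb g_j$. Then multiply by $2\alpha\sigma^2/(p(p+1))$ and add one. This gives the equivalent weights
\[
\tilde w_j=1-\beta y_j'+\alpha(1+o(1))y_j^2 .
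\]

Let $\bb u=\vxi/\|\vxi\|_2$. Splitting the rows of $\bb G$ along $\bb u$ and $\bb u^\perp$ shows that
\[
\bb G^\top\bb G\vxi=\|\bb G\bb u\|_2^2\,\vxi+\|\vxi\|_2\|\bb G\bb u\|_2(\bb I-\bb u\bb u^\top)\vze,
\]
with $\vze$ standard Gaussian and independent of $\vxi$. The same holds for $\bb H$ with a vector $\vze'$. Using Lemma~\ref{gram} and the concentration of $\|\bb G\bb u\|_2$, $\|\bb H\bb u\|_2$, and $\sigma$, we obtain
\[
\bb y=\vxi+\frac{\|\vxi\|_2}{\sqrt m}\vze+\bb e,\qquad\bb y'=\vxi+\frac{\|\vxi\|_2}{\sqrt r}\vze'+\bb e',\qquad\|\bb e\|_2+\|\bb e'\|_2=O(N^{1/6}).
\]
Let $S$ be the support of $\vxi$ and $s=|S|\sim\rho N$, so that $\|\vxi\|_2^2\le s$. Fix $\eta\in(0,1)$ with $(\sqrt\la+\eta)/(1-\eta)<\sqrt{(1+\eps)\la}$. We may assume $\rho\le\delta$. The law of large numbers for second and fourth powers gives
\begin{align*}
\sum_{j\in S}(\tilde w_j-P_*(\xi_j))^2&\le\Big(\frac{C\rho}\delta+o(1)\Big)s,\\
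\sum_{j\notin S}(1-\eta-\tilde w_j)_+^2\le\frac{\beta^4}{\eta^2}\sum_{j\notin S}(y_j')^4&\le\Big(\frac{C\rho}{\eta^2\gamma^2}+o(1)\Big)s .
\end{align*}
In the second line, we dropped the nonnegative quadratic term of $\tilde w_j$. For small $\rho$, the two sums total at most $\eta^2s$.

Define $w^0_j=P_*(\xi_j)$ on $S$ and $w^0_j=1-\eta$ off $S$. If recovery fails, some unit vector $\bb v\in\ker\bb G$ satisfies $\bb v_{S^c}\ge0$ and $\ip{\tilde{\bb w},\bb v}\le0$. By the Cauchy--Schwarz inequality, it belongs to
\[
K:=\{\bb v:\ \|\bb v\|_2=1,\ \bb v_{S^c}\ge0,\ \ip{\bb w^0,\bb v}\le\eta\sqrt s\},
\]
a set that depends on $\vxi$ only. Take $\tau=\sqrt{2\ln(1/\rho)}/(1-\eta)$, so that $\E(g-(1-\eta)\tau)_+^2\le\rho$. In the definition of $w(K)$, write $\ip{\vze,\bb v}=\ip{\vze-\tau\bb w^0,\bb v}+\tau\ip{\bb w^0,\bb v}$. This gives
\[
w(K)\le\Big(s+\tau^2\sum_{j\in S}P_*(\xi_j)^2+\rho N\Big)^{1/2}+\tau\eta\sqrt s=\sqrt{\rho N}\big(\sqrt{2+\la\tau^2}+\eta\tau+o(1)\big).
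\]
For small $\rho$, the choice of $\eta$ makes $\sqrt{m-1}-w(K)$ at least a positive multiple of $\sqrt N$. Gordon's theorem, applied conditionally on $\vxi$, finishes the proof.
\end{proof}

\section{Discussion}

For sparse communities in the Gaussian model, learning the similarity matrix is worth a factor $1/\la$ in the number of constraints, and it cannot remove the logarithm. The matrix \eqref{Z} attains this factor using only the database, the density $\rho$, and four moments of $\nu$. Further training data cannot improve the leading constant, and neither can tuning $q\in[0,1)$.

The obstruction comes from the form of the weights rather than from a lack of information. For fixed $\gamma$ and small $\rho$, the long-word frequencies determine the community on their own. According to Theorem~\ref{lower}, a larger gain with Gaussian constraints requires some organisms to have total similarity $O(\ln N)$ to the database.

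Several questions are not settled here. The two bounds match as $\rho\to0$, and we do not determine the threshold at a fixed density. For $h=k$ the lower bound still applies, but we do not show that it is attained. The construction relies on differences of order $N^{-2}$ between weights, and we make no claim about its behavior under noise. Finally, real genomes are correlated through their ancestry, and it would be interesting to know which part of Lemma~\ref{rigid} survives for them.

\section*{Appendix}

Three facts used above are verified here: 1) Gaussian columns satisfy \eqref{etaG}, 2) admissible matrices have large row sums, and 3) Theorem~\ref{main} transfers to long random genomes.

\paragraph{1)} Since $\|\bb G\|_{2\to2}^2/N\to(1+\sqrt\delta)^2$, the first part of \eqref{etaG} holds for small $\delta$. Both functions in the second part are then $2$-Lipschitz in $\bb u$. The ball of radius $1/\eta$ has an $(\eta/8)$-net of at most $(1+16/\eta^2)^m$ points. At each of them, Hoeffding's inequality bounds the probability of a deviation above $\eta/2$ by $4e^{-N\eta^2/16}$. A union bound concludes when $\delta$ is small in terms of $\eta$.

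\paragraph{2)} This is a form of Kashin's theorem. The projection of the row space of $\bb H$ onto $\bb 1^\perp$ is distributed as the kernel, within $\bb 1^\perp$, of a Gaussian matrix with $N-1-r$ rows. For any $t>0$, the set $K_0$ of unit vectors $\bb y\in\bb 1^\perp$ with $\|\bb y\|_1\le c\sqrt N$ satisfies
\[
w(K_0)\le\sqrt N\big(tc+(\E(|g|-t)_+^2)^{1/2}\big).
\]
Take $t$ large and then $c$ small in terms of $\gamma<1$. By Gordon's theorem, the projected row space misses $K_0$ with probability tending to one. A row $\bb z$ of an admissible matrix is nonnegative and has an entry equal to one. Its mean $\bar z$ therefore satisfies
\[
2N\bar z\ge\|\bb z-\bar z\bb 1\|_1\ge c\sqrt N\|\bb z-\bar z\bb 1\|_2\ge c\sqrt N(1-\bar z),
\]
and so $N\bar z\ge c\sqrt N/3$ for large $N$.

\paragraph{3)} Let the $j$th genome be a circular word $(x_{j,1},\dots,x_{j,n})$ of independent uniform letters. Let $\psi_0=1,\psi_1,\psi_2,\psi_3$ be the $\pm1$-valued Walsh functions on the alphabet. For $\bb a\in\{0,1,2,3\}^h$ with $a_1\ne0$, put
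\[
H^{(n)}_{\bb a,j}=\frac1{\sqrt n}\sum_{i=1}^n\prod_{l=1}^h\psi_{a_l}(x_{j,i+l-1}).
\]
Every nonconstant product of Walsh functions on $h$ consecutive letters is a shift of one of these products. Hence these $3\cdot4^{h-1}$ rows, together with $\bb 1$, span the row space of $\bb A^{(h)}$. The $3\cdot4^{k-1}$ rows with $a_l=0$ for $l>k$ do the same for $\bb A^{(k)}$. For $n\ge2h$, the entries are centered and orthonormal. By the central limit theorem for finitely dependent sequences, $\bb H^{(n)}\to\bb H$ in law as $n\to\infty$, with $N,k,h$ fixed.

The proof of (i) uses only \eqref{etaG}, the conclusion of Proposition~\ref{probe}, and the avoidance of $K_0$. After doubling $\eta_0/4$ and $\eps_N$, these hold on an open neighborhood of almost every matrix satisfying them, with the same map $\bb v$. For (ii), fix $\vxi\ne0$ and consider the matrices $\bb H$ for which \eqref{Z} is defined, has off-diagonal entries in $(0,1)$, and recovers $\ox$. They form an open set. Indeed, the weights are continuous in $\bb H$, and a limit of unit vectors witnessing failure again witnesses failure. The portmanteau theorem, with Fatou's lemma for the average over $\vxi$, therefore transfers both probability estimates, with a loss of at most $1/N$, once $n$ is large enough in terms of $N$.

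\end{document}
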